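# Universal worst-case copulas for order statistics and sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** The dependence structure that maximizes a tail probability usually changes with the marginals, the aggregation function and the threshold. We determine how much of the worst case a single copula can secure when it is chosen before all three. For the order statistics of $n$ risks, an explicit one-factor copula attains every worst-case tail probability up to the factor $\log n+16$, and no copula has a factor below $1+1/2+\dots+1/n$. For sums, the optimal factor is $\log n+\log\log n+O(1)$. We also characterize all nonlinear guarantees up to a factor $25/4$, and give an integral test for those that hold uniformly in the dimension. In particular, one exchangeable sequence gives probability at least $\alpha/(10\log^2(e/\alpha))$ to every upper tail event of a sum or an order statistic with worst-case probability $\alpha$, for all marginals and all $n$.

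**Keywords:** multi-marginal optimal transport, dependence uncertainty, order statistics, risk aggregation, Value-at-Risk.

## 1 Introduction

Risk assessment under dependence uncertainty is a multi-marginal optimal transport problem. Let $\mathcal F(F_1,\dots,F_n)$ be the set of random vectors with marginals $F_1,\dots,F_n$, and let $S$ be an aggregation function. The basic quantity is
$$M(t)=\sup_{\mathbf Y\in\mathcal F(F_1,\dots,F_n)}\mathbb P(S(\mathbf Y)>t).\tag{1}$$
For order statistics, its value goes back to Rüger (1978). For the sum, it is known when $n=2$ (Makarov, 1981; Rüschendorf, 1982), but no explicit formula covers all marginals when $n\ge3$.

Lin, Sun and Wang (2026) ask when one coupling solves (1) at every threshold for a given order statistic. They characterize the marginals for which this happens, and show that it can fail for the median of three risks. In their airport study, independence and comonotonicity both lead to insufficient reserves. A planner who must fix one stress model for many portfolios therefore faces three questions.

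(a) What can a single copula guarantee for all marginals, ranks and thresholds?

(b) Can the guarantee be independent of the dimension?

(c) What is the best constant fraction of (1), and does it change from order statistics to sums?

First, we consider guarantees of the form $\kappa\,\mathbb P(S(\mathbf X)>t)\ge\psi(M(t))$. Identical Bernoulli marginals give an explicit lower bound on $\kappa$. For every $\psi$, one copula meets this bound within the factor $25/4$, for all marginals and for both order statistics and sums (Theorem 1).

Second, a guarantee holds uniformly in $n$ if and only if $\int_0^1\psi(\alpha)\alpha^{-2}\,d\alpha<\infty$ (Theorem 2).

Third, for $\psi(\alpha)=\alpha$ we find the optimal $\kappa$ up to an additive constant. It is $\log n+O(1)$ for order statistics (Theorem 3) and $\log n+\log\log n+O(1)$ for sums (Theorem 4). Comonotonicity has factor $n$. Both lower bounds remain valid if the copula may depend on the marginals. Thus, in the worst case, not knowing the marginals costs only an additive constant.

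Section 2 defines universal copulas, and Section 3 answers (a) and (b). Section 4 proves an identity that Section 5 uses to answer (c). Section 6 treats risk measures, and Section 7 concludes. Appendix A proves the main inequality behind Theorem 4.

**Related literature.** Extremal couplings for the maximum (Lai and Robbins, 1976), for other ranks (Lin et al., 2026) and for sums (Blanchet et al., 2025) are built from the given marginals. Côté and Wang (2026) study (1) as a capacity, and relate simultaneous attainment for a given function to its Choquet integral. De Vecchi et al. (2026) show that worst-case dependence can be confined to a common tail event. The closest predecessor in spirit is the price of correlations of Agrawal et al. (2012). It compares worst-case expected costs with those under independence, and it is unbounded for tail probabilities.

Several ingredients have earlier sources. The lower bound in Theorem 1 uses the counting argument behind the harmonic correction of Hommel (1983). Lemma 2 is the truncation used in the dual bounds of Embrechts and Puccetti (2006). Lemma 3 is related to the reverse martingale argument of Storey et al. (2004) and to priority sampling (Duffield et al., 2007). The lower bound in Theorem 4 is deduced from Vovk and Wang (2020).

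## 2 Universal copulas

We work on an atomless probability space, enlarged whenever independent randomization is needed. Let $n\ge2$ and $H_n=\sum_{k=1}^n1/k$. Monotonicity is meant in the weak sense, and $x_{(k)}$ is the $k$-th smallest coordinate of $\mathbf x$. Throughout, $\xi_1,\xi_2,\dots$ are independent $\mathrm U(0,1)$ variables.

We represent a copula by a random vector $\mathbf U$ with $\mathrm U(0,1)$ components. Put
$$Q_i(u)=F_i^{-1}(1-u),\qquad \mathbf X^{\mathbf U}=(Q_1(U_1),\dots,Q_n(U_n)),$$
so that small values of $U_i$ correspond to large losses. Every member of $\mathcal F(F_1,\dots,F_n)$ has the law of $\mathbf X^{\mathbf U}$ for some copula $\mathbf U$.

A *guarantee* is an increasing, left-continuous function $\psi:[0,\infty)\to[0,1]$ that is constant and positive on $[1,\infty)$ and satisfies $\psi(0+)=0$. The linear guarantee is $\mathrm{id}(\alpha)=\alpha\wedge1$.

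**Definition 1.** Let $\mathcal S$ be a class of increasing Borel functions on $\mathbb R^n$. A copula $\mathbf U$ is *$(\psi,\kappa)$-universal* for $\mathcal S$ if
$$\kappa\,\mathbb P(S(\mathbf X^{\mathbf U})>t)\ge\psi(M(t))$$
for all marginals, all $S\in\mathcal S$ and all $t\in\mathbb R$. Let $\kappa_n(\psi,\mathcal S)$ be the infimum of the $\kappa$ for which such a copula exists.

Let $\mathcal O$ consist of the $n$ order statistics. Let $\mathcal A$ consist of all functions $\sum_ig_i(x_i)$ with increasing $g_i:\mathbb R\to\mathbb R$. Universality for $\mathcal A$ implies universality for $\mathcal O$, because $x_{(k)}>t$ is equivalent to $\sum_i\mathbf 1_{\{x_i>t\}}>n-k$.

To prove universality, it suffices to show that, for all marginals, $S$ and $t$,
$$\kappa\,\mathbb P(S(\mathbf X^{\mathbf U})\ge t)\ge\psi\big(\mathbb P(S(\mathbf Y)\ge t)\big),\qquad\mathbf Y\in\mathcal F(F_1,\dots,F_n).\tag{2}$$
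Indeed, one applies (2) at $t+1/j$, lets $j\to\infty$, and uses the left-continuity of $\psi$.

The next proposition shows that some restriction on $\mathcal S$ is needed to improve substantially on comonotonicity.

**Proposition 1.**

(i) *The comonotonic copula is $(\mathrm{id},n)$-universal for all increasing Borel functions. Its factor cannot be lowered, even for the maximum.*

(ii) *Let $\ell=\lceil\log n\rceil$ and $q=\lfloor n/\ell\rfloor$. For $S(\mathbf x)=\sum_{j=1}^qx_{(n-j\ell+1)}$, we have $\kappa_n(\mathrm{id},\{S\})\ge q/e$.*

*Proof.* (i) The set $\{u:S(Q_1(u),\dots,Q_n(u))>t\}$ is an interval starting at $0$. Its length $p$ is the comonotonic probability. For any copula, $S(\mathbf X^{\mathbf U})>t$ forces $\min_iU_i\le p$, so $M(t)\le np$. Equality holds at $t=0$ for the maximum of Bernoulli$(1/n)$ variables.

(ii) We use the tribes function of Ben-Or and Linial (1985). Fix $\mathbf U$ and take disjoint blocks $B_1,\dots,B_q$ of $\ell$ indices. Let $X_i=2j+\mathbf 1_{\{U_i<1/q\}}$ for $i\in B_j$, and $X_i=0$ outside the blocks. Then $S(\mathbf X)>q(q+1)$ exactly when some block has $U_i<1/q$ for all its indices. The worst-case probability of this event is $1$.

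Let $N=\#\{i:U_i<1/q\}$. Averaged over a uniform choice of blocks, the probability under $\mathbf U$ is at most
$$\mathbb E[1\wedge q(N/n)^\ell]\le q^{1/\ell}\,\mathbb E[N]/n\le e/q.$$
Hence some choice of blocks has probability at most $e/q$. ∎

All our copulas come from the following standard fact.

**Lemma 1.** *Suppose that $P_1,\dots,P_n$ take values in $(0,\infty]$ and $\mathbb P(P_i<u)\le u$ for all $u>0$. Then there is a copula $\mathbf U$ with $U_i\le P_i$ for all $i$.*

*Proof.* The distribution function $D_i$ of $P_i$ satisfies $D_i(u)\le u$. Given $(P_1,\dots,P_n)$, draw the $U_i$ independently and uniformly from $[D_i(P_i-),D_i(P_i)]$. This distributional transform is uniform (Rüschendorf, 2009), and $U_i\le D_i(P_i)\le P_i$. ∎

When $P_i=WV_i$, with $V_1,V_2,\dots$ iid and independent of $W$, we call $\mathbf U$ the *factor copula* of $(W,V)$.

**Lemma 2.** *Let $S(\mathbf x)=\sum_ig_i(x_i)$ belong to $\mathcal A$, and let $\mathbf b\in\mathbb R^n$ satisfy $S(\mathbf b)<t$. Define*
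$$f_i(x)=1\wedge\frac{(g_i(x)-g_i(b_i))_+}{t-S(\mathbf b)}.$$
*Then $S(\mathbf x)\ge t$ implies $\sum_if_i(x_i)\ge1$. The converse holds when $\mathbf x\ge\mathbf b$.*

*Proof.* The inequality $\sum_if_i(x_i)\ge1$ is equivalent to $\sum_i(g_i(x_i)-g_i(b_i))_+\ge t-S(\mathbf b)$, that is, to $S(\mathbf x\vee\mathbf b)\ge t$. ∎

We also use Chernoff's bound. If $Z$ is a sum of independent $[0,1]$-valued variables, then $\mathbb E[e^{-\lambda Z}]\le\exp(-(1-e^{-\lambda})\mathbb E[Z])$ for $\lambda\ge0$. Taking $\lambda=\log4$ gives
$$\mathbb E[Z]\ge4\quad\Longrightarrow\quad\mathbb P(Z<1)\le4e^{-3}<1/5.\tag{3}$$

## 3 Attainable guarantees

For a guarantee $\psi$, define
$$K_n(\psi)=\sup_{x>0}\frac1x\sum_{k=1}^n\psi\Big(\frac xk\Big),\qquad K_\infty(\psi)=\int_0^\infty\psi(1/s)\,ds=\psi(1)+\int_0^1\frac{\psi(\alpha)}{\alpha^2}\,d\alpha .$$
Both are at least $\psi(1)$, and $K_n(\mathrm{id})=H_n$. The supremum may be restricted to $x\le n$, since the sum is constant for $x\ge n$.

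**Theorem 1.** *For every guarantee $\psi$,*
$$K_n(\psi)\le\kappa_n(\psi,\mathcal O)\le\kappa_n(\psi,\mathcal A)\le\tfrac{25}4K_n(\psi).$$

*Proof.* For the lower bound, let $\mathbf U$ be $(\psi,\kappa)$-universal for $\mathcal O$. Take Bernoulli$(x/n)$ marginals with $0<x\le n$, and let $N$ be the number of ones. Some coupling has $\mathbb P(N\ge k)\ge1\wedge(x/k)$. To obtain it, place ones on a uniformly chosen $k$-set with that probability, and add further ones to match the marginals. Under $\mathbf U$, therefore,
$$\kappa x=\kappa\sum_{k=1}^n\mathbb P(N\ge k)\ge\sum_{k=1}^n\psi(x/k).$$

For the upper bound, assume $K=K_n(\psi)<\infty$. Let $V_i$ be uniform on $\{1/n,2/n,\dots,1\}$. Let $W$ take values in $(0,\infty]$ with $\mathbb P(W<w)=\psi(5w)/(5K)$ for finite $w$. Then
$$\mathbb P(WV_i<u)=\frac1{5Kn}\sum_{k=1}^n\psi(5nu/k)\le u,$$
so the factor copula $\mathbf U$ exists.

Fix $S\in\mathcal A$, $t$ and $\mathbf Y$ with $\alpha=\mathbb P(S(\mathbf Y)\ge t)>0$. Condition on $W=w<\alpha/5$ and put $b_i=Q_i(w)$. Since $U_i\le wV_i\le w$, we have $\mathbf X^{\mathbf U}\ge\mathbf b$. If $S(\mathbf b)\ge t$, then $S(\mathbf X^{\mathbf U})\ge t$.

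Otherwise take $f_i$ from Lemma 2 and let $\varphi_i=f_i\circ Q_i$. This function is decreasing, takes values in $[0,1]$, and vanishes on $[w,1)$. By Lemma 2,
$$\sum_i\int_0^w\varphi_i(u)\,du=\sum_i\mathbb E[f_i(Y_i)]\ge\alpha.$$
Comparing sums with integrals gives
$$\sum_i\mathbb E[\varphi_i(wV_i)]\ge\sum_i\frac1w\int_{w/n}^w\varphi_i(u)\,du\ge\frac\alpha w-1\ge4 .$$
By (3) and the converse in Lemma 2, $S(\mathbf X^{\mathbf U})\ge t$ has conditional probability at least $4/5$. Its unconditional probability is thus at least $\frac45\psi(\alpha)/(5K)$, which is (2). ∎

**Theorem 2.** *For a guarantee $\psi$, the following are equivalent.*

(i) $\int_0^1\psi(\alpha)\alpha^{-2}\,d\alpha<\infty$.

(ii) $\sup_n\kappa_n(\psi,\mathcal O)<\infty$.

(iii) *There are $\kappa<\infty$ and an exchangeable sequence $U_1,U_2,\dots$ such that $(U_1,\dots,U_n)$ is $(\psi,\kappa)$-universal for $\mathcal A$ for every $n$.*

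*In this case one can take $\kappa=5K_\infty(\psi)$.*

*Proof.* Clearly (iii) implies (ii). Since $s\mapsto\psi(1/s)$ is decreasing, $K_n(\psi)\ge\int_{1/x}^{n/x}\psi(1/s)\,ds$ for every $x>0$. Taking $x=\sqrt n$ and using Theorem 1 shows that (ii) implies (i).

Assume (i) and put $K=K_\infty(\psi)$. Take $V_i=\xi_i$ and $\mathbb P(W<w)=\psi(4w)/(4K)$. Then
$$\mathbb P(W\xi_i<u)=\frac1{4K}\int_0^1\psi(4u/v)\,dv\le u.$$
The construction in Lemma 1 gives an exchangeable sequence that does not depend on $n$. Repeat the preceding proof with $w<\alpha/4$. Now $\sum_i\mathbb E[\varphi_i(w\xi_i)]\ge\alpha/w\ge4$, so (2) holds with $\kappa=5K$. ∎

**Example 1.** The guarantee $\psi(\alpha)=\alpha/\log^2(e/\alpha)$, $\alpha\in(0,1]$, has $K_\infty(\psi)=2$. This gives the bound stated in the abstract. No positive multiple of $\alpha/\log(e/\alpha)$ can be guaranteed in all dimensions.

## 4 Technical tool: An arrival identity

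The proof of Theorem 1 loses a constant factor by discarding values of $W$ near $\alpha$. To avoid this loss, we integrate over $W$ exactly.

Fix $0<\eta<1<R$. Let $\varphi_1,\dots,\varphi_n:(0,\infty)\to[0,1]$ be decreasing and vanish on $[\eta,\infty)$. We study
$$I=\int_0^R\mathbb P\Big(\sum_i\varphi_i(w\xi_i)\ge1\Big)\,dw .$$

Give *item* $i$ the size $z_i=\varphi_i(\eta\xi_i)$ and an arrival time $\sigma_i\sim\mathrm U(0,1/\eta)$, with all $\xi_i$ and $\sigma_i$ independent. For $0\le s\le1/\eta$, put
$$Z_s=\sum_iz_i\mathbf 1_{\{\sigma_i\le s\}},\qquad p(s)=\mathbb P(Z_s\ge1).$$
Superscripts denote omitted items, as in $Z^i_s$ and $Z^{ij}_s$. Let $\nu_i$ be the law of $\varphi_i(\xi_i)$ restricted to $(0,1]$. On that interval it equals $\eta$ times the law of $z_i$. Set $\nu=\sum_i\nu_i$ and $m=\int y\,\nu(dy)$, so that $\mathbb E[Z_s]=ms$.

For $w\ge\eta$, the sum $\sum_i\varphi_i(w\xi_i)$ has the law of $Z_{1/w}$. The sum also decreases in $w$. Hence
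$$I\ge I_0:=\eta\,p(1/\eta)+\int_\eta^Rp(1/w)\,dw.$$

**Lemma 3.** *We have*
$$I_0=m+G-R\,\mathbb E[(Z_{1/R}-1)_+]-\eta\,\mathbb E[Z_{1/\eta}\mathbf 1_{\{Z_{1/\eta}<1\}}],\tag{4}$$
*where*
$$G=\sum_i\int\!\!\int_{1/R}^{1/\eta}\mathbb E\big[(1-Z^i_s)\mathbf 1_{\{1-y\le Z^i_s<1\}}\big]\,\frac{ds}s\,\nu_i(dy)\ \ge0.\tag{5}$$
*If all $\varphi_i$ take values in $\{0,1/r\}$ for a positive integer $r$, then $G=(I_0-Rp(1/R))/r$.*

*Proof.* Let $A_i=\{Z^i_s<1\le Z^i_s+z_i\}$ and
$$\Phi(s)=\frac1s\mathbb E[Z_s\mathbf 1_{\{Z_s<1\}}]=\eta\sum_j\mathbb E\big[z_j\mathbf 1_{\{Z^j_s+z_j<1\}}\big].$$
Both $p(s)$ and the last sum are affine in each item's arrival probability $\eta s$. Differentiating one item at a time, as in Russo's formula, gives $p'(s)=\eta\sum_i\mathbb P(A_i)$ and
$$-\Phi'(s)=\eta^2\sum_{i\ne j}\mathbb E\big[z_j\mathbf 1_{\{Z^{ij}_s+z_j<1\le Z^{ij}_s+z_j+z_i\}}\big]=\frac\eta s\sum_i\mathbb E[Z^i_s\mathbf 1_{A_i}].$$
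Therefore
$$\frac{p'(s)}s+\Phi'(s)=\frac\eta s\sum_i\mathbb E[(1-Z^i_s)\mathbf 1_{A_i}].$$
Integrate over $[1/R,1/\eta]$. The right side gives $G$. Integration by parts gives $\int p'(s)s^{-1}ds=I_0-Rp(1/R)$. Equation (4) follows because
$$Rp(1/R)+\Phi(1/R)=R\,\mathbb E[Z_{1/R}\wedge1]=m-R\,\mathbb E[(Z_{1/R}-1)_+].$$
For the last assertion, note that $1-Z^i_s=1/r$ on $A_i$. ∎

The term $G$ measures how far below $1$ the process stands just before it reaches $1$. The next result says that $m-1+G$ pays for both negative terms in (4), provided that some coupling always reaches $1$.

**Proposition 2.** *There are absolute constants $0<\eta<1<R$ with the following property. If some copula $\boldsymbol\zeta$ satisfies $\sum_i\varphi_i(\zeta_i)\ge1$ almost surely, then $I\ge1$.*

The proof is in Appendix A. It matters that the conclusion is exactly $1$: a fixed multiplicative loss would add a multiple of $\log n$ in Theorem 4.

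## 5 Sharp factors for order statistics and sums

For $0<\beta<\theta<1$, let
$$V_i=(\xi_i\vee\beta)\wedge\theta,\qquad\Lambda=\mathbb E[1/V_i]=\log(\theta/\beta)+1/\theta,\qquad W\sim\mathrm U(0,\Lambda).$$
Then $\mathbb P(WV_i<u)\le u\,\mathbb E[1/V_i]/\Lambda=u$. Denote the factor copula by $\mathbf U(\beta,\theta)$.

### 5.1 Order statistics

**Theorem 3.** *The copula $\mathbf U(1/(16n),1/16)$ is $(\mathrm{id},\log n+16)$-universal for $\mathcal O$. Consequently,*
$$H_n\le\kappa_n(\mathrm{id},\mathcal O)\le\log n+16.$$

*Proof.* The lower bound is part of Theorem 1. For the upper bound, note that $\Lambda=\log n+16$, and take $\eta=1/4$ and $R=4$.

(a) Let $r$ be a positive integer and $\varphi_i=r^{-1}\mathbf 1_{(0,p_i)}$, where $0\le p_i\le1/4$ and $\sum_ip_i=a:=r-1/4$. We show that $I_0\ge1$. The count $N_s=rZ_s$ is a sum of independent indicators with total mean $as$.

If $r=1$, then $p(s)\ge1-e^{-as}\ge as/(1+as)$, and
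$$I_0\ge\int_{1/4}^4\frac a{w+a}\,dw=\frac34\log\frac{19}4>1.$$
If $r\ge2$, Lemma 3 gives
$$(r-1)I_0=a-4\,\mathbb E[(N_{1/4}-r+1)_+]-\tfrac14\mathbb E[N_4\mathbf 1_{\{N_4<r\}}].$$
Since $(N-r+1)_+\le\binom Nr$, the first subtracted term is at most $4(r/4)^r/r!$. This equals $1/2$ at $r=2$ and decreases in $r$. Since $r-1\le a$, Chebyshev's inequality bounds the second by $\frac a4\cdot\frac{4a}{(3a)^2}=\frac19$. Hence $(r-1)I_0\ge r-\frac14-\frac12-\frac19>r-1$.

(b) Fix $\mathbf Y$, $k$ and $t$ with $\alpha=\mathbb P(Y_{(k)}>t)>0$. Let $\pi_i=1-F_i(t)$, so that $Q_i(u)>t$ exactly when $u<\pi_i$. Put
$$J=\{i:\pi_i>\alpha/4\},\qquad r=n-k+1-|J|.$$
When $W=\alpha w$ with $w\le4$, every $U_i$ is at most $\alpha/4$. All coordinates of $\mathbf X^{\mathbf U}$ indexed by $J$ then exceed $t$. If $r\le0$, this already gives probability at least $4\alpha/\Lambda$.

If $r\ge1$, Markov's inequality gives $\sum_{i\notin J}\pi_i\ge r\alpha$. The indices with $\pi_i\le\alpha/(4n)$ contribute at most $\alpha/4$. Set $p_i=0$ for these indices and for $i\in J$. For the others, choose $p_i\in[0,\pi_i/\alpha]$ with total $r-1/4$. For $w\le4$, the inequality $w\xi_i<p_i$ implies
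$$U_i\le\alpha\max\{w\xi_i,1/(4n)\}<\pi_i.$$
If it holds for $r$ indices, then $X^{\mathbf U}_{(k)}>t$. By (a), $\mathbb P(X^{\mathbf U}_{(k)}>t)\ge\alpha I/\Lambda\ge\alpha/\Lambda$. ∎

### 5.2 Sums

**Theorem 4.** *As $n\to\infty$,*
$$\kappa_n(\mathrm{id},\mathcal A)=\log n+\log\log n+O(1).$$
*The upper bound is achieved by $\mathbf U(1/(n\log n),\theta)$ for an absolute constant $\theta$. The lower bound holds for the ordinary sum with identical marginals.*

*Proof.* *The upper bound.* Take $\eta$ and $R$ from Proposition 2. Put $\theta=\eta/R$ and $\beta=1/(n\log n)$, with $n$ large enough that $\beta<\theta$. Note that $\Lambda\ge R$.

Fix $S\in\mathcal A$, $t$ and $\mathbf Y=\mathbf X^{\mathbf U'}$ with $\alpha=\mathbb P(S(\mathbf Y)\ge t)>0$. Define
$$a=\frac\alpha{1+nR\beta},\qquad E=\Big\{S(\mathbf Y)\ge t,\ \min_iU_i'>aR\beta\Big\},\qquad b_i=Q_i(a\eta).$$
Then $\mathbb P(E)\ge\alpha-naR\beta=a$. When $W=aw$ with $w\le R$,
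$$U_i\le a\big[(w\xi_i\vee R\beta)\wedge\eta\big],\tag{6}$$
and in particular $\mathbf X^{\mathbf U}\ge\mathbf b$. We claim that $\mathbb P(S(\mathbf X^{\mathbf U})\ge t)\ge a/\Lambda$. This is immediate if $S(\mathbf b)\ge t$.

Otherwise take $f_i$ from Lemma 2 and set
$$\varphi_i(u)=f_i\big(Q_i(a[(u\vee R\beta)\wedge\eta])\big).$$
These functions satisfy the assumptions of Section 4. On $E$ we have $\sum_i\varphi_i(U_i'/a)=\sum_if_i(Y_i)\ge1$. Moreover, $\mathbb P(U_i'/a<u\mid E)\le u$. Lemma 1, applied under $\mathbb P(\cdot\mid E)$, gives a copula $\boldsymbol\zeta$ with $\sum_i\varphi_i(\zeta_i)\ge1$ almost surely.

By (6), Lemma 2 and Proposition 2,
$$\mathbb P(S(\mathbf X^{\mathbf U})\ge t)\ge aI/\Lambda\ge a/\Lambda.$$
Thus (2) holds with
$$\kappa=\Big(1+\frac R{\log n}\Big)\Big(\log(\theta n\log n)+\frac1\theta\Big)=\log n+\log\log n+O(1).$$

*The lower bound.* For $n\ge3$, let $\rho_n$ be the positive solution of $\rho^2=n((\rho+1)\log(\rho+1)-\rho)$, and put $a_n=(\rho_n+n)^2/(n(\rho_n+1))$. The harmonic mean result of Vovk and Wang (2020) states that
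$$\sup_{\mathbf U'}\mathbb P\Big(\sum_i1/U_i'\ge na_n/\alpha\Big)=\alpha,\qquad\alpha\in(0,1),$$
where the supremum is over all copulas.

Take $Q_i(u)=B\wedge(1/u)$ with $B>na_n$, and let $S$ be the sum. Then $M(t)\ge na_n/t$ for $na_n<t<B$. For an $(\mathrm{id},\kappa)$-universal copula, integration over $t$ gives
$$\kappa n(1+\log B)=\kappa\,\mathbb E[S(\mathbf X^{\mathbf U})]\ge na_n\log\frac B{na_n}.$$
Letting $B\to\infty$ yields $\kappa\ge a_n$.

The definitions give $a_n\ge\rho_n/n\ge\log\rho_n-1$. Also $\rho_n\to\infty$, because $\rho^2/((\rho+1)\log(\rho+1)-\rho)$ is bounded on bounded subsets of $(0,\infty)$. For large $n$ we obtain in turn $\rho_n\ge n$, then $\rho_n\ge n(\log n-1)$, and finally $a_n\ge\log n+\log(\log n-1)-1$. ∎

## 6 Risk measure bounds

For $\alpha\in(0,1)$, Value-at-Risk and Expected Shortfall are
$$\mathrm{VaR}_\alpha(Z)=\inf\{t:\mathbb P(Z>t)\le\alpha\},\qquad\mathrm{ES}_\alpha(Z)=\frac1\alpha\int_0^\alpha\mathrm{VaR}_u(Z)\,du.$$
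A universal copula brackets their worst-case values by two values computed in the same model.

**Corollary 1.** *Let $S\in\mathcal O\cup\mathcal A$ and write $\mathbf X=\mathbf X^{\mathbf U}$. The marginals are arbitrary, and suprema are over $\mathbf Y\in\mathcal F(F_1,\dots,F_n)$.*

(i) *Let $\mathbf U$ be $(\mathrm{id},\kappa)$-universal for $S$, as in Theorem 3 or 4. For all $\alpha\in(0,1)$,*
$$\mathrm{VaR}_\alpha(S(\mathbf X))\le\sup\mathrm{VaR}_\alpha(S(\mathbf Y))\le\mathrm{VaR}_{\alpha/\kappa}(S(\mathbf X)).\tag{7}$$
*The same holds for $\mathrm{ES}$. For every increasing cost $c\ge0$, we have $\sup\mathbb E[c(S(\mathbf Y))]\le\kappa\,\mathbb E[c(S(\mathbf X))]$.*

(ii) *One exchangeable sequence satisfies (7) for all $n$ and $\alpha$, with $\kappa$ replaced by $10\log^2(e/\alpha)$.*

(iii) *For each fixed $\alpha$, one exchangeable sequence satisfies (7) for all $n$ with $\kappa=6$.*

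*Proof.* In each case, the upper bound in (7) follows once $\mathbb P(S(\mathbf X)>t)\le\alpha/\kappa$ is shown to imply $M(t)\le\alpha$. In (i) this is Definition 1, and the other two bounds follow by integration. In (ii), use the guarantee of Example 1, which is strictly increasing on $(0,1]$. In (iii), apply Theorem 2 to $\psi=\alpha\mathbf 1_{(\alpha,\infty)}$, for which $K_\infty(\psi)=1$. Then $\psi(M(t))\le5\alpha/6$, so $M(t)\le\alpha$. ∎

The corresponding statements for lower tails follow by changing the signs of the risks.

## 7 Conclusion

A coupling that is exactly worst at all thresholds need not exist. Nevertheless, one factor copula is approximately worst for all marginals, thresholds, order statistics and sums. Its best guarantee is determined up to a constant factor in general (Theorem 1), and up to an additive constant in the linear case (Theorems 3 and 4).

The constants $25/4$ and $16$ are not claimed to be optimal, and the additive constant obtained in Theorem 4 is very large. The exact values of $\kappa_n$ remain open. By Proposition 1, logarithmic factors do not extend to all nonnegative linear combinations of order statistics.

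## Appendix A: Proof of Proposition 2

Put $y_i=\varphi_i(\zeta_i)$. Its law on $(0,1]$ is $\nu_i$, so $m\ge1$. By Lemma 3,
$$I\ge m+G-L,\qquad L=R\,\mathbb E[(Z_{1/R}-1)_+]+\eta\,\mathbb P(Z_{1/\eta}<1).$$
We use the inequality
$$\Big(\sum_ia_i-1\Big)_+\le\sum_{i<j}a_ia_j,\qquad\mathbf a\in[0,1]^n.\tag{8}$$
Without the positive part, both sides are affine in each variable, so it suffices to check the vertices. By (8), the first term of $L$ is at most $m^2/(2R)$.

If $m>2$, multiply every $\varphi_i$ by $2/m$. This can only decrease $I$, and it shows that $I\ge2-2/R-\eta\ge1$ for $R\ge4$ and $\eta\le1/2$. We may therefore assume $1\le m\le2$.

Since $\nu((0,1])\ge1$, there is $x\in(0,1]$ with
$$\nu((x,1])\le1/20\le\nu([x,1]).$$
Let $v=\int_{\{y>4x\}}y^2\,\nu(dy)$. We show that, for an absolute constant $A\ge1$, all sufficiently small $\eta$ and all sufficiently large $R$,
$$m-1+G\ \ge\ \frac{e^{-A/x}+v}A\ \ge\ L.\tag{9}$$
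The requirements on $\eta$ and $R$ are absolute, so (9) proves the proposition.

### A.1 The gain

We prove the first inequality in (9). Below, $c$ and $C$ are positive absolute constants, independent of $\eta$ and $R$. Put $T=200$ and $c_0=e^{-40}/2$. Assume $R\ge100$ and $\eta\le c_0/40$.

Fix $i$ and ignore item $i$. A *class* is specified by a set of values of $\xi_j$ for each $j\ne i$. Its *intensity* is $\eta$ times the expected number of items in it. Its *mass* is $\eta$ times their expected total size. Each index contributes at most $\eta$ to either quantity. We need three facts.

**Restarting.** Condition on the arrivals up to a stopping time $\tau\le T$. The remaining items are independent and keep their size distributions. Their arrival times are uniform on $(\tau,1/\eta)$, with density between $\eta$ and $2\eta$.

**Deletion.** Consider a class of intensity $\lambda=\sum_j\lambda_j$, and condition on all arrivals from outside it up to time $T$. Each remaining index independently produces an arrival from the class by time $T$ with probability at most
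$$T\lambda_j/(1-\eta T)\le2T\lambda_j\le1/2.$$
So no such arrival occurs with probability at least $e^{-4T\lambda}$. We may thus delete the class at the price of this factor. The same bound holds on $(\tau,\tau+1]$ after restarting.

**Occupation.** For $y,\gamma\in(0,1]$, let $h_i(y,\gamma)$ be the probability that $Z^i$ visits $[1-y,1-2\gamma]$ during $[1/R,T]$. After the first visit, the increment over the next $\gamma/8$ time units has conditional mean at most $2m\gamma/8\le\gamma/2$. It is therefore at most $\gamma$ with probability at least $1/2$. Hence the inner integral in (5) is at least
$$\frac{\gamma^2\,h_i(y,\gamma)}{16(T+1)}.\tag{10}$$

**Step 1: $G\ge cv$.** Let $E_0$ be the event that no item larger than $x$ arrives by time $T$, that $Z^i_{1/R}\le1/4$, and that $Z^i_{10}\ge1$.

After deleting items larger than $x$, the remaining mass lies in $[0.9,2]$. By Markov's inequality and (3), the last two requirements then hold with probability at least $1-8/R-1/5\ge1/2$. Hence $\mathbb P(E_0)\ge c_0$.

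Let $4x<y\le1$. On $E_0$, the process climbs from at most $1/4$ to at least $1$ in steps of at most $x$, so it visits $[1-y,1-y/2]$. Thus $h_i(y,y/4)\ge c_0$. Inserting (10) in (5) gives $G\ge cv$.

**Step 2: $m-1+G\ge e^{-C/x}$.** Let $\gamma=10^{-5}x^2$. The assertion is clear if $m-1\ge\gamma$, so assume $m-1<\gamma$. It suffices to prove that
$$h_i(x,\gamma)\ge e^{-C/x}\quad\text{for every }i.\tag{11}$$
Indeed, $h_i(y,\gamma)\ge h_i(x,\gamma)$ for $y\ge x$, and $\nu([x,1])\ge1/20$. The assertion then follows from (5) and (10), with a larger $C$.

Call a size *small* if it is at most $x-2\gamma$, and *regular* if it lies in $(x-2\gamma,x]$. Items that are not small have intensity at most $4/x$. Any class of them can be deleted at the price $e^{-16T/x}$. Let $\mu=\sum_{j\ne i}\mu_j$ be the mass of the small items, where $\mu_j$ is the contribution of index $j$.

*Case (a): $\mu\ge8\gamma$.* Let $\tau$ be the first time $s\ge1/R$ at which $Z^i_s\ge1-x-2\gamma$. On $E_0$ we have $\tau\le10$ and $Z^i_\tau\le1-2\gamma$. Also, by Markov's inequality, $\sum_{j\ne i}\mu_j\mathbf 1_{\{\sigma_j\le10\}}>\mu/2$ has probability at most $20\eta$. Therefore the event
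$$E_1=\Big\{\tau\le10,\ Z^i_\tau\le1-2\gamma,\ \sum_{j\ne i}\mu_j\mathbf 1_{\{\sigma_j>\tau\}}\ge\mu/2\Big\}$$
has probability at least $c_0/2$. It is determined by the arrivals up to $\tau$.

Restart on $E_1$. If $Z^i_\tau\ge1-x$, the required visit has occurred. Otherwise, consider the total size of the small items arriving in $(\tau,\tau+1]$. It is a sum of independent $[0,1]$-valued variables with mean $\mu'\ge4\gamma$. By the Paley–Zygmund inequality, it is at least $2\gamma$ with probability at least
$$\frac{\mu'}{4(1+\mu')}\ge\frac\gamma2.$$
Delete all other arrivals in this interval. The process then reaches $1-x$ by a step of size at most $x-2\gamma$, so it lands in $[1-x,1-2\gamma]$. This proves (11).

*Case (b): $\mu<8\gamma$.* Here we use the joint law of $(y_1,\dots,y_n)$. Let $E_2$ be the event that:

- $y_i=0$, and no $y_j$ exceeds $x$;
- the small $y_j$ with $j\ne i$ have total at most $160\gamma$;
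- $\sum_jy_j\le1+20\gamma$.

Since $\sum_jy_j-1$ is nonnegative with mean below $\gamma$, Markov's inequality gives $\mathbb P(E_2)\ge1-\eta-3/20\ge4/5$.

On $E_2$, the number $N$ of regular $y_j$ satisfies $Nx\ge1-160\gamma$ and $N(x-2\gamma)\le1+20\gamma$. These imply $N\le2/x$ and then $|Nx-1|\le x/10$. So $N$ equals one fixed integer $r\ge1$ on $E_2$, and $rx\le1+x/10$.

Regular items thus have intensity at least $4r/5$. Select a class of *top* items, consisting of the largest regular items and having intensity exactly $r/50$. Ties can be split using the $\xi_j$. There is $x_0\in(x-2\gamma,x]$ such that top items have size at least $x_0$ and other regular items have size at most $x_0$.

Define the *excess* $\varepsilon(y)$ to be $y$ for a small size, $(y-x_0)_+$ for a regular size, and $0$ otherwise. On $E_2$, bound one regular $y_j$ by $x$ and each of the others by $x_0+\varepsilon(y_j)$. Since $\sum_jy_j\ge1$, this gives
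$$\sum_{j\ne i}\varepsilon(y_j)\ge d:=1-x-(r-1)x_0\quad\text{on }E_2.$$
If $d>0$, it follows that $\sum_{j\ne i}\int(1\wedge\varepsilon(y)/d)\,\nu_j(dy)\ge4/5$.

Delete all items that are neither top nor small. They have zero excess. For the remaining process, consider four events.

1. The total excess that has arrived by time $5$ is at least $d$. This is automatic if $d\le0$. Otherwise it fails with probability at most $1/5$, by (3).
2. At most $r-1$ top items arrive by time $5$. Their expected number is $r/10$, so this fails with probability at most $1/10$.
3. At least $r$ top items arrive by time $T$. Their expected number is $4r$, so this fails with probability at most $1/5$, by (3) applied to the number divided by $r$.
4. The small items arriving by time $T$ have total size at most $x/2$. This fails with probability at most $16T\gamma/x\le1/10$.

All four hold with probability at least $2/5$. Arrival times are almost surely distinct, so on this event exactly $r-1$ top items are present at some time in $[5,T]$. At that time the total size is at least $(r-1)x_0+d=1-x$. It is also at most $(r-1)x+x/2\le1-2\gamma$. This proves (11).

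Averaging the conclusions of Steps 1 and 2 gives the first inequality in (9), for an absolute constant $A\ge1$.

### A.2 The loss

With $A$ now fixed, we prove the second inequality in (9). Items of size at most $x$ have mass at least $1/2$. Apply Chernoff's bound with $\lambda=1$ to their sizes divided by $x$. For $\eta\le1/(4A+4)$, it gives
$$\eta\,\mathbb P(Z_{1/\eta}<1)\le\eta\exp\Big(\frac{1-1/(4\eta)}x\Big)\le\frac{e^{-A/x}}{2A}.$$
It remains to show that, for $R$ sufficiently large in terms of $A$,
$$R\,\mathbb E[(Z_{1/R}-1)_+]\le\frac{e^{-A/x}}{2A}+\frac vA.\tag{12}$$

Let $\delta=1/(20A)$. If $x>\delta/8$, then (12) holds for large $R$, because its left side is at most $2/R$ and its right side is at least $e^{-8A/\delta}/(2A)$.

Suppose $x\le\delta/8$. Write $Z_{1/R}=Z'+Z''$, where $Z'$ collects the sizes at most $4x$. Then
$$(Z_{1/R}-1)_+\le(Z'-\delta)_++(Z''-1)_++4\delta(Z'')^2,$$
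since the last term is at least $\delta$ whenever $Z''>1-\delta$.

Put $\lambda=(\log R)/(4x)\ge1$. By convexity, $e^{\lambda a}\le1+(R-1)a/(4x)$ for $a\in[0,4x]$. As $\mathbb E[Z']\le2/R$, we get $\mathbb E[e^{\lambda Z'}]\le e^{1/(2x)}$. Using $a_+\le e^{\lambda a}$ and $\delta/(8x)\ge1$, we obtain, for large $R$,
$$R\,\mathbb E[(Z'-\delta)_+]\le R\exp\Big(\frac{2-\delta\log R}{4x}\Big)\le\exp\Big(\frac{4-\delta\log R}{8x}\Big)\le\frac{e^{-A/x}}{2A}.$$

Finally, the Cauchy–Schwarz inequality gives $(\mathbb E[Z''])^2\le v/R^2$, and so $\mathbb E[(Z'')^2]\le2v/R$. By (8), for $R\ge A$,
$$R\,\mathbb E\big[(Z''-1)_++4\delta(Z'')^2\big]\le\frac v{2R}+8\delta v\le\frac vA .$$
This proves (12), hence (9) and the proposition. ∎
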